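\documentclass[10pt,onecolumn,twoside]{article}

\usepackage{amsmath,amssymb,amsthm,bm,mathtools,cite,fullpage}
\usepackage[hidelinks]{hyperref}

\def\defn{\,\coloneqq\,}
\def\argmin{\mathop{\mathsf{arg\,min}}}
\def\dist{\mathsf{dist}}
\def\mmse{\mathsf{mmse}}
\def\rden{\rho_{\mathsf{den}}}
\def\rrec{\rho_{\mathsf{rec}}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\abm{{\bm{a}}}
\def\bbm{{\bm{b}}}
\def\ebm{{\bm{e}}}
\def\jbm{{\bm{j}}}
\def\nbm{{\bm{n}}}
\def\qbm{{\bm{q}}}
\def\sbm{{\bm{s}}}
\def\ubm{{\bm{u}}}
\def\vbm{{\bm{v}}}
\def\xbm{{\bm{x}}}
\def\ybm{{\bm{y}}}
\def\zbm{{\bm{z}}}
\def\xibm{{\bm{\xi}}}
\def\zetabm{{\bm{\zeta}}}
\def\zerobm{{\bm{0}}}
\def\xbmhat{{\widehat{\bm{x}}}}
\def\xbmbar{{\overline{\bm{x}}}}
\def\d{{\,\mathsf{d}}}
\def\Tsf{{\mathsf{T}}}
\def\Dsf{{\mathsf{D}}}
\def\Ssf{{\mathsf{S}}}
\def\Bbf{{\mathbf{B}}}
\def\Hbf{{\mathbf{H}}}
\def\Ibf{{\mathbf{I}}}
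\def\Acal{\mathcal{A}}
\def\Bcal{\mathcal{B}}
\def\Ccal{\mathcal{C}}
\def\Ncal{\mathcal{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{Better Denoisers, Worse Priors: A Sharp Trade-off\\for Plug-and-Play with MMSE Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The denoiser in a plug-and-play (PnP) algorithm is usually trained to approach the \emph{minimum mean squared error (MMSE)} denoiser. We show that this goal conflicts with accurate reconstruction, and we determine the worst-case trade-off up to absolute constants. Call a proximal denoiser \emph{$\varepsilon$-accurate} if its mean squared error is at most $1+\varepsilon$ times the MMSE, and reconstruct by globally minimizing the cost function of PnP-ISTA. For \emph{every prior}, some $\varepsilon$-accurate denoiser brings the reconstruction error within a factor $8/\varepsilon$ of the Bayes error, on average over any given distribution of forward operators. Conversely, for \emph{every nonzero operator} whose null space has dimension at least three, there is a prior on which all $\varepsilon$-accurate denoisers lose a factor $c/\varepsilon$, even if they are designed for that operator. In particular, the exact MMSE denoiser has no finite guarantee, while suitable approximations of it do. The upper bound requires the step-size condition $\gamma\le 1/L$ of the convergence theory, and we prove that it fails as soon as this condition is exceeded.
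\end{abstract}

\section{Introduction}

Consider estimating a signal $\xbm\in\R^n$ with prior distribution $p_\xbm$ from the measurements
\begin{equation}
\label{Eq:Inverse}
\ybm=\Hbf\xbm+\ebm\;,
\end{equation}
where $\Hbf\in\R^{m\times n}$ is known and $\ebm$ is additive white Gaussian noise (AWGN). The mean squared error (MSE) is minimized by the posterior mean $\xbmbar\defn\E[\xbm|\ybm]$. Regularized inversion replaces this integral by the optimization problem
\begin{equation}
\label{Eq:Optimization}
\xbmhat\in\argmin_{\ubm\in\R^n}f(\ubm)\quad\text{with}\quad f=g+h\,,\quad g(\ubm)=\frac12\|\ybm-\Hbf\ubm\|^2\;.
\end{equation}

In the PnP methodology~\cite{Venkatakrishnan2013}, one chooses a denoiser $\Dsf$ instead of a regularizer $h$. Its iterative shrinkage/thresholding variant, PnP-ISTA~\cite{Kamilov2017}, runs
\begin{equation}
\label{Eq:PnP}
\xbm^t=\Dsf\big(\xbm^{t-1}-\gamma\nabla g(\xbm^{t-1})\big)
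\end{equation}
with a step-size $\gamma>0$. We call a measurable map $\Dsf$ a \emph{proximal denoiser} if there is a proper, possibly nonconvex, function $\phi:\R^n\to\R\cup\{+\infty\}$ such that
\begin{equation}
\label{Eq:Prox}
\Dsf(\zbm)\in\argmin_{\ubm\in\R^n}\left\{\frac12\|\ubm-\zbm\|^2+\phi(\ubm)\right\}\quad\text{for all }\zbm\in\R^n\;.
\end{equation}
The function $\phi$ is regarded as part of the denoiser. For $\gamma\le1/\|\Hbf\|^2$, iteration~\eqref{Eq:PnP} is a descent method for~\eqref{Eq:Optimization} with $h=\phi/\gamma$. Several network architectures are built to have the form~\eqref{Eq:Prox}~\cite{Hurault2022,Fang2024}. The ideal outcome of MSE training is the MMSE denoiser
\begin{equation}
\label{Eq:MMSE}
\Dsf_\sigma(\zbm)=\E[\xbm|\zbm]\quad\text{where}\quad\zbm=\xbm+\sigma\nbm\,,\quad\nbm\sim\Ncal(\zerobm,\Ibf)\;,
\end{equation}
and Gribonval~\cite{Gribonval2011} proved that it is proximal (see also~\cite{GribonvalNikolova2021}). Xu, Sun, Liu, Wohlberg, and Kamilov~\cite{Xu2020} deduced that PnP-ISTA with $\Dsf_\sigma$ drives $\nabla f$ to zero. In their sparse recovery experiments, a trained network reproduced the behavior of $\Dsf_\sigma$, but both fell short of Bayesian message passing. They suggested that a similar gap exists in imaging. This raises two questions: how large can the gap be, and is $\Dsf_\sigma$ the right target for training?

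Later work has obtained convergence rates~\cite{Pritchard2025}, convergence under denoiser mismatch~\cite{XuLiTang2026}, and recovery bounds that favor adapting the denoiser to $\Hbf$~\cite{Wolf2026}. Alternatives to MMSE denoising have been proposed for perceptual reasons~\cite{Vert2026}. Comparisons with the Bayes error are rarer. The posterior mean solves~\eqref{Eq:Optimization} for a regularizer that depends on $\Hbf$~\cite{GribonvalMachart2013}, but that regularizer need not give a good denoiser. Convex regularizers can be strictly suboptimal for Gaussian matrices~\cite{Celentano2022}. The work closest to ours is by Liu~\cite{Liu2026}, who asks whether one regularizer can reproduce the MMSE denoisers at two noise levels, and gives a prior-dependent lower bound on the excess risk.

This paper determines the best reconstruction guarantee that is compatible with a given denoising accuracy. The worst-case loss in reconstruction turns out to be inversely proportional to the relative excess error in denoising. The upper bound combines the cost function of~\cite{Xu2020} with the known Poisson form of perturb-and-MAP sampling~\cite{Papandreou2011,Maddison2014,LiElGamal2018}. That device alone produces posterior samples, so it doubles the denoising MSE~\cite{Blau2018} and does not reach the regime studied here. The lower bound views the excess denoising error as a Dirichlet energy, which fixes the regularizer tightly enough to force a wrong reconstruction.

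\section{Theoretical Analysis}
\label{Sec:Results}

We use three assumptions. The first two are in force throughout.

\begin{assumption}
\label{As:Prior}
The prior has a finite second moment and is not supported on an affine hyperplane.
\end{assumption}
\noindent
This makes all Bayes errors below finite and positive. We do not assume that the prior has a density or is log-concave.

\begin{assumption}
\label{As:Noise}
The noise $\ebm\sim\Ncal(\zerobm,\Ibf)$ is independent of $\xbm$, and $\|\Hbf\|^2\le L$.
\end{assumption}
\noindent
The noise level is thus absorbed into $\Hbf$. The function $g$ is the negative log-likelihood up to a constant, and $\nabla g$ is $L$-Lipschitz.

\begin{assumption}
\label{As:Step}
The parameters satisfy $\gamma=\sigma^2\le1/L$.
\end{assumption}
\noindent
The equality is the calibration under which PnP with $\Dsf_\sigma$ returns $\xbmbar$ for Gaussian priors. The inequality is the convergence condition of~\cite{Xu2020}.

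We evaluate a proximal denoiser by the two ratios
\begin{equation}
\label{Eq:Ratios}
\rden\defn\frac{\E\|\Dsf(\zbm)-\xbm\|^2}{\E\|\Dsf_\sigma(\zbm)-\xbm\|^2}
\qquad\text{and}\qquad
\rrec(\Hbf)\defn\frac{\E\|\xbmhat-\xbm\|^2}{\E\|\xbmbar-\xbm\|^2}\;,
\end{equation}
where $\xbmhat$ is a global minimizer of $f=g+\phi/\gamma$. All statements hold for every measurable choice of minimizer. We say that $\Dsf$ is \emph{$\varepsilon$-accurate} if $\rden\le1+\varepsilon$.

\begin{theorem}
\label{Thm:Upper}
Fix a prior, a distribution of operators $\Hbf$, and $0<\varepsilon\le1$, and let Assumptions~\ref{As:Prior}--\ref{As:Step} hold. There is an $\varepsilon$-accurate proximal denoiser $\Dsf$ for which $f$ always has a global minimizer and
$$\E_\Hbf[\rrec(\Hbf)]\le\frac8\varepsilon\;.$$
Moreover, $\Dsf(\zbm)=\Dsf_\sigma(\zbm)$ with probability at least $1-\varepsilon$.
\end{theorem}
\noindent
Appendix~\ref{Sec:Upper} gives the construction. One denoiser serves the whole distribution of operators, which may also be a single matrix. The constant does not depend on the prior, the dimension, or the conditioning of $\Hbf$. The bound deteriorates as the denoiser improves, and our main result shows that this is unavoidable.

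\begin{theorem}
\label{Thm:Lower}
There is an absolute constant $c>0$ with the following property. Let $\Hbf\neq\zerobm$ have a null space of dimension at least three, and let $L=\|\Hbf\|^2$, $\sigma>0$, and $0<\varepsilon\le1$. There is a compactly supported prior such that every $\varepsilon$-accurate proximal denoiser, with every step-size $0<\gamma\le1/L$, satisfies
$$\rrec(\Hbf)\ge\frac c\varepsilon\;.$$
\end{theorem}
\noindent
We prove this in Appendix~\ref{Sec:Lower}. The theorem applies to inpainting, super-resolution, and compressive sensing alike. The denoiser may be designed with full knowledge of $\Hbf$ and $p_\xbm$. The step-size need not equal $\sigma^2$, and the proof even allows it to be chosen after seeing $\ybm$ and $\xbm$. For each such operator and each $\sigma^2\le1/L$, the two theorems give
\begin{equation}
\label{Eq:Law}
\frac c\varepsilon\;\le\;\sup_{p_\xbm}\;\inf_{\substack{\Dsf\ \varepsilon\text{-accurate}\\0<\gamma\le1/L}}\rrec(\Hbf)\;\le\;\frac8\varepsilon\;,\qquad0<\varepsilon\le1\;.
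\end{equation}
Since $\Dsf_\sigma$ is $\varepsilon$-accurate for all $\varepsilon$, its worst-case ratio is infinite. This confirms the hypothesis of~\cite{Xu2020} in a worst-case sense.

The following description of the exact algorithm explains both bounds. Under Assumption~\ref{As:Step}, the matrix $\Bbf\defn\Ibf/\gamma-\Hbf^\Tsf\Hbf$ is positive semidefinite. Define
$$w_\sbm(\ubm)\defn e^{-\frac12(\ubm-\sbm)^\Tsf\Bbf(\ubm-\sbm)}\le1\,,\qquad r(\sbm)\defn\frac1{\E[w_\sbm(\xbm)|\ybm]}\ge1\;,$$
$$Z\defn\int e^{-g(\ubm)}p_\xbm(\mathsf d\ubm)\,,\qquad V\defn\E\big[\|\xbm-\xbmbar\|^2\,\big|\,\ybm\big]\;.$$
Let $h_0$ be the regularizer of $\Dsf_\sigma$ from~\cite{Gribonval2011,Xu2020}, with the additive constant fixed in~\eqref{Eq:Gribonval}, and put $f_0\defn g+h_0$.

\begin{proposition}
\label{Prop:MeanShift}
Under Assumptions~\ref{As:Prior}--\ref{As:Step}, one step of PnP-ISTA with $\Dsf_\sigma$ maps $\sbm$ to
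$$\Ssf(\sbm)=r(\sbm)\,\E[\xbm\,w_\sbm(\xbm)|\ybm]\;.$$
The cost $f_0$ attains its minimum, and its global minimizers are fixed points of $\Ssf$. Every fixed point $\sbm$ satisfies
$$f_0(\sbm)=\log\frac{r(\sbm)}Z\qquad\text{and}\qquad\|\sbm-\xbmbar\|^2\le(r(\sbm)-1)\,V\;.$$
\end{proposition}
\noindent
The proof is in Appendix~\ref{Sec:MeanShift}. The first formula says that PnP-ISTA is mean shift~\cite{Comaniciu2002} applied to the posterior. This is familiar for $g=0$ (see, e.g.,~\cite{Liang2026}) and is related to the EM derivation of ISTA~\cite{Figueiredo2003}. The cost $f_0$ therefore selects the window with the most posterior mass, and that window can be an outlier if its mass $1/r$ is small.

The regularizer of Theorem~\ref{Thm:Upper} keeps this answer with probability $e^{-\varepsilon r/3}$ and otherwise returns a posterior sample. Denoising corresponds to $r=1$ and is rarely affected. In Theorem~\ref{Thm:Lower}, the posterior consists of about $1/\varepsilon$ light atoms and one distant heavy atom. Correcting the resulting choice requires changing the penalty of at least one atom relative to its neighbors, and an $\varepsilon$-accurate denoiser cannot afford this.

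The condition $\gamma\le1/L$ enters the proof through $w_\sbm\le1$. It is needed even though the theorem involves no iterations.

\begin{theorem}
\label{Thm:Step}
Let $0<\varepsilon<1$, $1<\kappa<1/\varepsilon$, and $\Hbf=(\sqrt\kappa/\sigma)\Ibf$, and take $\gamma=\sigma^2=\kappa/\|\Hbf\|^2$. For every $K>0$, there are a dimension $n$ and a prior such that every $\varepsilon$-accurate proximal denoiser satisfies $\rrec(\Hbf)\ge K$.
\end{theorem}
\noindent
The proof is in Appendix~\ref{Sec:Step}. Once the calibrated step-size is allowed to exceed $1/L$ by any fixed factor, no bound of the form $\rden\le1+\varepsilon<2$ is compatible with a finite guarantee.

\section{Application to Sparse Recovery}

The law~\eqref{Eq:Law} describes the worst prior. The conflict is much milder when $r$ is typically large, as it is for the signal model tested in~\cite{Xu2020}. There, the entries of $\xbm$ are independent, each being $\Ncal(0,\sigma_x^2)$ with probability $\alpha>0$ and zero otherwise.

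\begin{proposition}
\label{Prop:BG}
Consider this Bernoulli-Gaussian prior with $\gamma=\sigma^2<1/L$. There is $c'>0$, depending only on $\alpha,\sigma_x,\gamma$, and $L$, such that the following holds for all large $n$. For every distribution of operators with $\|\Hbf\|^2\le L$, some $e^{-c'n}$-accurate proximal denoiser satisfies
$$\E_\Hbf[\rrec(\Hbf)]\le2+e^{-c'n}\;.$$
\end{proposition}
\noindent
The proof is in Appendix~\ref{Sec:BG}. An exponentially small change of the MMSE denoiser, measured in MSE, thus places the minimizer of the PnP cost essentially within 3\,dB of the Bayes error. The matrices need not be Gaussian, and the measurement rate is arbitrary.

\section{Conclusion}

We have compared the estimator defined by the PnP cost function with the Bayes estimator. First, denoising within a factor $1+\varepsilon$ of the MMSE costs a factor of order $1/\varepsilon$ in reconstruction for the worst prior, and this order is attainable for all priors. Second, the exact MMSE denoiser can be arbitrarily worse as a prior than its own approximations. Third, the condition $\gamma\le1/L$ is a statistical threshold as well as a condition for descent.

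The three theorems concern \emph{global} minimizers of a nonconvex cost. They do not say which stationary point PnP-ISTA reaches from a given initialization, and Theorem~\ref{Thm:Upper} does not provide an efficient algorithm. The prior in Theorem~\ref{Thm:Lower} depends on $\Hbf$, $\sigma$, and $\varepsilon$, and is not meant as a model of natural images. The sharp constant in~\eqref{Eq:Law} remains open.

\appendix
\section{Appendix}

We repeatedly use the orthogonality relation $\E\|\xbmhat-\xbm\|^2=\E\|\xbmbar-\xbm\|^2+\E\|\xbmhat-\xbmbar\|^2$ and its analogue for denoising.

\subsection{PnP-ISTA as Posterior Mean Shift}
\label{Sec:MeanShift}

We prove Proposition~\ref{Prop:MeanShift}. By~\cite{Gribonval2011} and~\cite[Appendix]{Xu2020}, under Assumption~\ref{As:Prior} there is a function $h_0$, finite exactly on the image of $\Dsf_\sigma$, such that for all $\zbm$
\begin{equation}
\label{Eq:Gribonval}
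\min_{\ubm}\left\{\frac{\|\ubm-\zbm\|^2}{2\sigma^2}+h_0(\ubm)\right\}=-\log\int e^{-\|\ubm-\zbm\|^2/(2\sigma^2)}p_\xbm(\mathsf d\ubm)\;,
\end{equation}
and the unique minimizer is $\Dsf_\sigma(\zbm)$. For $\gamma=\sigma^2$, this is the regularizer of~\cite{Xu2020} minus $(n/2)\log(2\pi\sigma^2)$.

Let $\zbm=\sbm-\gamma\nabla g(\sbm)$. Since $g$ is quadratic, the functions $g(\ubm)-\log w_\sbm(\ubm)$ and $\|\ubm-\zbm\|^2/(2\sigma^2)$ differ by a constant independent of $\ubm$. The denoising posterior at $\zbm$ is therefore proportional to $w_\sbm e^{-g}p_\xbm$, which proves the formula for $\Ssf$. By~\eqref{Eq:Gribonval}, the majorizer
$$\mu(\ubm,\sbm)\defn f_0(\ubm)-\log w_\sbm(\ubm)\ge f_0(\ubm)$$
has the unique minimizer $\ubm=\Ssf(\sbm)$. Its minimum value is $-\log\int w_\sbm e^{-g}\d p_\xbm=\log(r(\sbm)/Z)$. Hence
\begin{equation}
\label{Eq:Sandwich}
f_0(\Ssf(\sbm))\le\log\frac{r(\sbm)}Z\le\mu(\sbm,\sbm)=f_0(\sbm)\;,
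\end{equation}
with equality in the second inequality exactly when $\sbm=\Ssf(\sbm)$.

The function $r$ is continuous and depends only on the projection of $\sbm$ onto the range of $\Bbf$. By dominated convergence, it tends to infinity with the norm of this projection. It therefore has a minimizer $\sbm^\ast$, and~\eqref{Eq:Sandwich} shows that $\Ssf(\sbm^\ast)$ minimizes $f_0$. At any global minimizer of $f_0$, both inequalities in~\eqref{Eq:Sandwich} are equalities, so the minimizer is a fixed point.

Finally, let $\sbm$ be a fixed point, and abbreviate $r=r(\sbm)$ and $w=w_\sbm(\xbm)$. Then $\sbm-\xbmbar=\E[(rw-1)(\xbm-\xbmbar)|\ybm]$. The Cauchy-Schwarz inequality and $w^2\le w$ give
$$\|\sbm-\xbmbar\|^2\le\big(r^2\E[w^2|\ybm]-1\big)V\le(r-1)V\;.$$

\subsection{Construction of the Denoiser}
\label{Sec:Upper}

We prove Theorem~\ref{Thm:Upper}. Draw $\ubm_1,\ubm_2,\dots$ independently from $p_\xbm$. Independently, let $T_1<T_2<\cdots$ be the arrival times of a Poisson process with rate $\lambda>0$. Set
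\begin{equation}
\label{Eq:Construction}
h_1(\ubm)\defn\inf\{\log T_i:\ubm_i=\ubm\}\,,\qquad h\defn\min\{h_0,h_1\}\,,\qquad\phi\defn\sigma^2h\;,
\end{equation}
with $\inf\emptyset=+\infty$. Since $g\ge0$ and $T_i\to\infty$, the function $g+h_1$ attains its minimum. By Proposition~\ref{Prop:MeanShift}, so does $f=g+h$.

Fix $\Hbf$ and $\ybm$. By the mapping theorem, the points $(\ubm_i,T_ie^{g(\ubm_i)})$ form a Poisson process with intensity $\lambda e^{-g(\ubm)}p_\xbm(\mathsf d\ubm)\d t$. Thus $T^\ast\defn\min_iT_ie^{g(\ubm_i)}$ is exponential with rate $\lambda Z$. The minimizing point $\ubm^\ast$ is almost surely unique, is independent of $T^\ast$, and follows the posterior distribution. This is the sampling principle of~\cite{Maddison2014,LiElGamal2018}.

Let $r\defn\min_\sbm r(\sbm)$. The minima of $g+h_0$ and $g+h_1$ are $\log(r/Z)$ and $\log T^\ast$, and they are almost surely different. The first is smaller with probability $e^{-\lambda r}$. In that case every minimizer of $f$ minimizes $f_0$, and we put $U\defn(r-1)V$. Otherwise the minimizer is $\ubm^\ast$, and we put $U\defn\|\ubm^\ast-\xbmbar\|^2$. In both cases $\|\xbmhat-\xbmbar\|^2\le U$ for every choice of $\xbmhat$. Averaging over the construction gives
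\begin{equation}
\label{Eq:Key}
\E_h[U]=\big(1-e^{-\lambda r}+(r-1)e^{-\lambda r}\big)V\le\left(1+\frac1{e\lambda}\right)V\;.
\end{equation}

Denoising is the case $\Hbf=\Ibf/\sigma$ and $\ybm=\zbm/\sigma$, in which $\Bbf=\zerobm$ and $r=1$. Define $\Dsf(\zbm)$ as the minimizer, breaking ties in favor of $\Dsf_\sigma(\zbm)$ and then of the smallest index. By the identity in~\eqref{Eq:Key}, both $\rden-1$ and $\P(\Dsf(\zbm)\ne\Dsf_\sigma(\zbm))$ have mean at most $1-e^{-\lambda}\le\lambda$ over the construction.

Let $X\defn\E_\Hbf\big[\E_\ybm[U]/\E_\ybm[V]\big]$. By Fubini's theorem, $\E_\Hbf[\rrec(\Hbf)]\le1+X$ for almost every realization of $h$, and
$$\E_h\left[\frac{\rden-1}\lambda+\frac{\P(\Dsf(\zbm)\ne\Dsf_\sigma(\zbm))}\lambda+\frac X{1+1/(e\lambda)}\right]\le3\;.$$
The three terms are nonnegative, so with positive probability each is at most $3$. Fix such a realization with $\lambda=\varepsilon/3$. It has both denoising properties, and $1+X\le4+9/(e\varepsilon)\le8/\varepsilon$.

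\subsection{Lower Bound for Accurate Denoisers}
\label{Sec:Lower}

We prove Theorem~\ref{Thm:Lower}. Let $c_0>0$ be a small absolute constant, to be fixed in Step~4, and put
$$\ell\defn\lfloor(c_0/\varepsilon)^{1/3}\rfloor\,,\qquad N\defn\ell^3\,,\qquad R\defn10N\;.$$
For $\ell\ge2$ we will show that $\rrec(\Hbf)\ge N/36\ge c_0/(288\varepsilon)$. For $\ell<2$ the last bound follows from $\rrec\ge1$.

Replacing $\xbm$ by $\xbm/s$ turns $(\Hbf,\sigma,\gamma,\phi)$ into $(s\Hbf,\sigma/s,\gamma/s^2,\phi(s\,\cdot)/s^2)$ and preserves both ratios. We may therefore let $\sigma\to0$ with $\sigma\Hbf$, $n$, and $N$ fixed, so that $L\to\infty$. For each $\sigma$, take an arbitrary $\varepsilon$-accurate denoiser for the prior below. It suffices to prove the bound for all small $\sigma$ along every such family, since otherwise we could select a counterexample for each $\sigma$. The letter $C$ denotes absolute constants, and $\Bcal(\abm,s)$ is the closed ball with center $\abm$ and radius $s$.

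\medskip\noindent\emph{Step 1: The prior and its Bayes errors.}
Choose orthonormal vectors $\vbm_1,\vbm_2,\vbm_3$ in the null space of $\Hbf$, and a unit vector $\vbm_4$ with $\Hbf^\Tsf\Hbf\vbm_4=L\vbm_4$. For $k\in\{0,1\}$, let $\bbm_k\defn kR\vbm_1+k\vbm_4$. The cluster $\Ccal_k$ consists of the $N$ \emph{light} atoms
$$\bbm_k+j_1\vbm_1+j_2\vbm_2+j_3\vbm_3\,,\qquad\jbm\in\{0,\dots,\ell-1\}^3\;,$$
and the \emph{heavy} atom $\qbm_k\defn kR\vbm_1+(1-k)\vbm_4$. The operator $\Hbf$ thus takes the same value on the light atoms of one cluster and on the heavy atom of the other. Let $\Acal\defn\Ccal_0\cup\Ccal_1$, and call two atoms adjacent if their distance is $1$. Each cluster is a cubic grid with one extra vertex attached at a corner. Degrees are at most six, and nonadjacent atoms are at distance at least $\sqrt2$.

Give the light atoms the weight $\pi_\abm=1/(2N+4)$ and the heavy atoms twice that weight. With $\beta\defn e^{-1/(8\sigma^2)}$ and $\tau\defn\sigma\beta$, define
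$$p_\xbm\defn(1-\beta)\sum_{\abm\in\Acal}\pi_\abm\delta_\abm+\beta\,\mathsf{Unif}\left\{\ubm\in\Bcal(\zerobm,3R):\dist(\ubm,\Acal)\ge\tfrac12+\sqrt\sigma\right\}\;.$$
We call the last component the background. It will prevent $\phi$ from having useful minima away from the atoms.

The statistic $\vbm_4^\Tsf\Hbf^\Tsf\ybm/L$ equals $\vbm_4^\Tsf\xbm$ plus noise of variance $1/L$. Round it to $k\in\{0,1\}$ and return $\bbm_k$. This estimator shows that
\begin{equation}
\label{Eq:BayesRec}
\E\|\xbmbar-\xbm\|^2\le3\ell^2+\frac{2R^2}N+o(1)\le\frac{3R^2}N\;.
\end{equation}

For denoising, consider the rule that returns the nearest atom if $\dist(\zbm,\Acal)\le(1+\sqrt\sigma)/2$ and returns $\zbm$ otherwise. Its error never exceeds $\|\sigma\nbm\|+1$. If $\xbm$ is an atom, the event $\|\sigma\nbm\|>(1+\sqrt\sigma)/2$ contributes $o(\tau)$ to the MSE. Outside this event, the rule returns $\xbm$ or an adjacent atom, the latter with probability at most $6\,\P(\Ncal(0,1)\ge1/(2\sigma))\le12\tau/\sqrt{2\pi}$. If $\xbm$ is in the background, the rule returns $\zbm$ unless $\|\sigma\nbm\|\ge\sqrt\sigma/2$, so this case contributes $O(\beta\sigma^2)=o(\tau)$. The denoising MMSE is therefore at most $5\tau$, and
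\begin{equation}
\label{Eq:Budget}
\E\|\Dsf(\zbm)-\xbm\|^2\le10\tau\,,\qquad\E\|\Dsf(\zbm)-\Dsf_\sigma(\zbm)\|^2\le5\varepsilon\tau\;.
\end{equation}

\medskip\noindent\emph{Step 2: The regularizer away from the atoms.}
Let $M(\zbm)$ be the minimum value in~\eqref{Eq:Prox}. The function $\frac12\|\zbm\|^2-M(\zbm)$ is a finite supremum of affine functions and has the subgradient $\Dsf(\zbm)$ at $\zbm$. Hence $\Dsf$ is monotone, $M$ is locally Lipschitz, and $\nabla M(\zbm)=\zbm-\Dsf(\zbm)$ almost everywhere.

Restricting the first bound in~\eqref{Eq:Budget} to the event $\xbm=\abm$ gives, for each fixed $s<1/2$,
\begin{equation}
\label{Eq:NearAtom}
\int_{\Bcal(\abm,s)}\|\Dsf(\zbm)-\abm\|^2\d\zbm=O\big(e^{-(1/8-s^2/2)/\sigma^2}\big)\;.
\end{equation}
Conditionally on the background, the same bound gives an MSE of at most $10\sigma$, and so $\E[\|\Dsf(\zbm)-\zbm\|^2\,|\,\text{background}]\to0$. The conditional density of $\zbm$ stays bounded below on compact subsets of $\{\|\zbm\|<3R,\ \dist(\zbm,\Acal)>1/2\}$. It follows that $\nabla M\to\nabla M_\infty$ in Lebesgue measure on $\Bcal(\zerobm,3R)$, where
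$$M_\infty(\zbm)\defn\min\left\{\tfrac12\dist(\zbm,\Acal)^2,\tfrac18\right\}\;.$$

If $\Dsf(\zbm)=t\vbm$ with $t\ge0$ and $\|\vbm\|=1$, monotonicity gives $\|\Dsf\|\ge t/3$ on $\Bcal(\zbm+2\vbm,1)$. Convergence in measure therefore forces $\Dsf$ to stay uniformly bounded on $\Bcal(\zerobm,2R)$. Add a constant to $\phi$ so that $M(\zerobm)=0$. By the Arzel\`a-Ascoli theorem and bounded convergence of the gradients, $M\to M_\infty$ uniformly on $\Bcal(\zerobm,2R)$. Since $\phi\ge M$,
\begin{equation}
\label{Eq:Away}
\phi(\ubm)\ge0.005-o(1)\qquad\text{if }\|\ubm\|\le2R\text{ and }\dist(\ubm,\Acal)\ge0.1\;.
\end{equation}

\medskip\noindent\emph{Step 3: The regularizer near the atoms.}
The function $\frac12\|\zbm-\abm\|^2-M(\zbm)$ is convex, with subgradient $\Dsf(\zbm)-\abm$. By~\eqref{Eq:NearAtom} and the Poincar\'e inequality, its distance to a constant in $L^1(\Bcal(\abm,0.4))$ is exponentially small in $1/\sigma^2$. On the concentric ball of half the radius, a convex function is bounded in absolute value by a dimension-dependent multiple of its mean absolute value on the full ball~\cite[Section~6.3]{Evans2015}. There are thus numbers $c_\abm$ and an exponentially small $\omega>0$ such that
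\begin{equation}
\label{Eq:Local}
\left|M(\zbm)-\tfrac12\|\zbm-\abm\|^2-c_\abm\right|\le\omega\qquad\text{for }\abm\in\Acal\,,\ \zbm\in\Bcal(\abm,0.2)\;.
\end{equation}
Step~2 gives $c_\abm=o(1)$. The subgradient inequality at $\abm$ gives $\|\Dsf(\abm)-\abm\|\le10\omega$, and also $\phi(\Dsf(\abm))\le M(\abm)\le c_\abm+\omega$. In the other direction, $\phi(\ubm)\ge M(\ubm+\zetabm)-\frac12\|\zetabm\|^2$ yields
\begin{equation}
\label{Eq:Steep}
\phi(\ubm)\ge c_\abm+\zetabm^\Tsf(\ubm-\abm)+\tfrac12\|\ubm-\abm\|^2-\omega\qquad\text{if }\|\ubm-\abm\|\le0.1\,,\ \|\zetabm\|\le0.1\;.
\end{equation}
Let $\phi_k$ be the infimum of $\phi$ on $\Bcal(\qbm_k,0.1)$. These bounds imply $|\phi_k-c_{\qbm_k}|\le\omega$. They also imply that points of this ball with $\phi\le\phi_k+\omega$ lie within $\sqrt{6\omega}$ of $\qbm_k$.

\medskip\noindent\emph{Step 4: Each heavy atom has the lowest level in its cluster.}
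Let $M_0$ be $\sigma^2$ times the right side of~\eqref{Eq:Gribonval}, and put $\psi\defn M-M_0$. Differentiation gives Tweedie's formula $\nabla M_0(\zbm)=\zbm-\Dsf_\sigma(\zbm)$. The second bound in~\eqref{Eq:Budget} therefore reads
\begin{equation}
\label{Eq:Dirichlet}
\int\|\nabla\psi(\zbm)\|^2p_\zbm(\zbm)\d\zbm\le5\varepsilon\tau\;,
\end{equation}
where $p_\zbm$ is the density of $\zbm$. On $\Bcal(\abm,0.2)$, the atom $\abm$ accounts for a fraction $1-o(1)$ of the integral defining $M_0$. Together with~\eqref{Eq:Local}, this shows that, uniformly on that ball,
$$\psi=\psi_\abm+o(\sigma^2)\qquad\text{where}\qquad\psi_\abm\defn c_\abm+\sigma^2\log\pi_\abm\;.$$

We pass from~\eqref{Eq:Dirichlet} to a discrete energy by a capacity estimate that is standard in metastability theory~\cite{Bovier2004}. For adjacent atoms $\abm,\abm'$, consider the tube
$$\{\abm+t(\abm'-\abm)+\xibm:\ 0.1\le t\le0.9\,,\ \xibm\perp\abm'-\abm\,,\ \|\xibm\|\le0.05\}\;.$$
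These tubes are disjoint, and their ends lie in the balls just considered. Let $G$ be the density of $\Ncal(\zerobm,\sigma^2\Ibf)$ in dimension $n-1$. Inside a tube,
$$p_\zbm\ge\frac{G(\xibm)}{CN\sigma}\,e^{-\min\{t,1-t\}^2/(2\sigma^2)}\;.$$
Since $\int_0^{1/2}e^{t^2/(2\sigma^2)}\d t\le\int_0^{1/2}e^{t/(4\sigma^2)}\d t\le4\sigma^2/\beta$, each segment with fixed $\xibm$ satisfies
$$\int_{0.1}^{0.9}\frac{\mathsf dt}{p_\zbm}\le\frac{CN\sigma^4}{\tau\,G(\xibm)}\;.$$
Apply the Cauchy-Schwarz inequality to $\int\partial_t\psi\d t$ on each segment, and then integrate over $\xibm$, using $\int_{\|\xibm\|\le0.05}G\to1$. The tube contributes at least
$$\frac\tau{CN\sigma^4}\big(|\psi_\abm-\psi_{\abm'}|-o(\sigma^2)\big)_+^2$$
to~\eqref{Eq:Dirichlet}. Summing over adjacent pairs and using $\varepsilon N\le c_0$, we obtain
\begin{equation}
\label{Eq:Energy}
\mathcal E\defn\sum_{\abm\sim\abm'}(\psi_\abm-\psi_{\abm'})^2\le(Cc_0+o(1))\,\sigma^4\;.
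\end{equation}

We now use the fact that effective resistances in a three-dimensional grid are bounded~\cite{Chandra1996}, which can be checked directly. The grid Laplacian has orthonormal cosine eigenvectors indexed by $\jbm\in\{0,\dots,\ell-1\}^3$. Their entries are at most $\sqrt{8/N}$ in absolute value, and their eigenvalues are $\sum_i4\sin^2(\pi j_i/(2\ell))\ge4\|\jbm\|^2/\ell^2$. Expanding in this basis gives, for any two light atoms of one cluster,
$$(\psi_\abm-\psi_{\abm'})^2\le\mathcal E\sum_{\jbm\ne\zerobm}\frac{32}N\cdot\frac{\ell^2}{4\|\jbm\|^2}\le56\,\mathcal E\;,$$
because at most $7j^2$ indices have $\|\jbm\|_\infty=j$. The heavy atom is adjacent to a light one, so $|\psi_\abm-\psi_{\qbm_k}|\le9\sqrt{\mathcal E}$ on $\Ccal_k$. By~\eqref{Eq:Energy}, we can fix $c_0$ so that this is at most $0.1\sigma^2$ for small $\sigma$. For every light atom $\abm\in\Ccal_k$, we then have
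\begin{equation}
\label{Eq:Margin}
c_\abm\ge c_{\qbm_k}+(\log2-0.1)\sigma^2\ge\phi_k+\tfrac12\sigma^2\;.
\end{equation}

\medskip\noindent\emph{Step 5: The minimizer misses the true cluster.}
Choose $k$ such that $\phi_{1-k}\le\phi_k$. Let $\widetilde\Hbf\defn\Hbf/\sqrt L$, and let $\widetilde\ebm$ be the projection of $\ebm/\sqrt L$ onto the range of $\Hbf$. Consider the event that $\xbm$ is a light atom of $\Ccal_k$ and $\|\widetilde\ebm\|\le0.05$. Its probability is $N/(2N+4)-o(1)\ge1/3$. With $\theta\defn\gamma L\in(0,1]$, the function $\gamma f$ differs by a constant from
$$J(\ubm)\defn\frac\theta2\|\widetilde\ebm-\widetilde\Hbf(\ubm-\xbm)\|^2+\phi(\ubm)\;.$$
Since $\Hbf\qbm_{1-k}=\Hbf\xbm$, a minimizing sequence for $\phi_{1-k}$ shows that
\begin{equation}
\label{Eq:Competitor}
\inf J\le J^\ast\defn\phi_k+\frac\theta2\|\widetilde\ebm\|^2+\theta\sqrt{6\omega}\le0.00125+o(1)\;.
\end{equation}
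Let $\|\ubm-\xbm\|\le R/2$. Then $\|\ubm\|\le2R$ and $\dist(\ubm,\Ccal_{1-k})>0.1$, which leaves three cases.
\begin{enumerate}
\item If $\dist(\ubm,\Acal)\ge0.1$, then $J(\ubm)\ge0.005-o(1)$ by~\eqref{Eq:Away}.
\item If $\ubm$ is within $0.1$ of a light atom $\abm\in\Ccal_k$, then $\Hbf\abm=\Hbf\xbm$. Applying~\eqref{Eq:Steep} with $\zetabm=\theta\widetilde\Hbf^\Tsf\widetilde\ebm$, and then~\eqref{Eq:Margin}, gives
$$J(\ubm)\ge\frac\theta2\|\widetilde\ebm\|^2+c_\abm-\omega\ge\phi_k+\frac\theta2\|\widetilde\ebm\|^2+\frac{\sigma^2}2-\omega\;.$$
\item If $\ubm$ is within $0.1$ of $\qbm_k$, then $\|\widetilde\Hbf(\ubm-\xbm)\|\ge0.9$, so $J(\ubm)\ge\phi_k+\frac\theta2(0.85)^2$.
\end{enumerate}
In each case $J(\ubm)>J^\ast$ for small $\sigma$, simultaneously for all $\theta\in(0,1]$. On our event, every global minimizer is therefore farther than $R/2$ from $\xbm$, whatever the step-size. Hence $\E\|\xbmhat-\xbm\|^2\ge R^2/12$, and~\eqref{Eq:BayesRec} gives $\rrec(\Hbf)\ge N/36$.

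\subsection{Necessity of the Step-Size Condition}
\label{Sec:Step}

We prove Theorem~\ref{Thm:Step}. By scaling, let $\sigma=\gamma=1$. Write $\zbm_s\defn\xbm+\nbm/\sqrt s$, and let $\mmse(s)$ be the corresponding MMSE. The input of the denoiser is $\zbm_1$, and $\ybm/\sqrt\kappa$ is an observation of the form $\zbm_\kappa$.

Fix a large $P$. The Gaussian channel coding theorem~\cite{Cover2006} provides codes in $\Bcal(\zerobm,\sqrt{nP})$ whose rate tends to $\frac12\log(1+\kappa P)$ and whose error probability given $\zbm_\kappa$ tends to zero as $n\to\infty$. An arbitrarily small perturbation puts the codewords in general position. Let $\xbm$ be uniform on such a code. Then $\mmse(\kappa)=o(n)$, and Fano's inequality gives
\begin{equation}
\label{Eq:Information}
I(\xbm;\zbm_\kappa)=\frac n2\log(1+\kappa P)-o(n)\;.
\end{equation}

We need two known properties of such codes~\cite{Shamai1997,Peleg2007}, which we derive briefly. First, we have $2I(\xbm;\zbm_\kappa)=\int_0^\kappa\mmse(s)\d s$~\cite{Guo2005}, and linear estimation gives $\mmse(s)\le nP/(1+sP)$. By~\eqref{Eq:Information}, the integral of the gap in this inequality is $o(n)$. Since $\mmse$ is nonincreasing and $\kappa>1$, it follows that $\mmse(1)\ge nP/(1+P)-o(n)$. Thus $\E\|\zbm_1-\Dsf_\sigma(\zbm_1)\|^2=n-\mmse(1)\le n/P$ for large $n$, and every $\varepsilon$-accurate denoiser satisfies
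\begin{equation}
\label{Eq:Residual}
\big(\E\|\zbm_1-\Dsf(\zbm_1)\|^2\big)^{1/2}\le\big(\sqrt\varepsilon+P^{-1/2}\big)\sqrt n\;.
\end{equation}

Second, \eqref{Eq:Information} and the power constraint show that the relative entropy of $\zbm_\kappa$ with respect to $\Ncal(\zerobm,(P+1/\kappa)\Ibf)$ is $o(n)$. By data processing, the same holds for $\zbm_1$ and $\Ncal(\zerobm,(P+1)\Ibf)$. Talagrand's inequality~\cite{Talagrand1996} bounds the squared $2$-Wasserstein distance to $\Ncal(\zerobm,v\Ibf)$ by $2v$ times the relative entropy. The two Gaussians are at squared distance at most $n/(4P)$. For large $n$, the laws of $\zbm_1$ and $\zbm_\kappa$ can therefore be coupled so that $\Delta\defn\|\zbm_1-\zbm_\kappa\|$ satisfies $\E[\Delta^2]\le n/P$.

Under this coupling, put $A\defn\|\zbm_1-\Dsf(\zbm_1)\|$ and $A'\defn\|\zbm_\kappa-\xbmhat\|$. Compare each of $\Dsf(\zbm_1)$ and $\xbmhat$ with the other in its own minimization problem, and add the two inequalities. The values of $\phi$ cancel, leaving
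$$\kappa A'^2+A^2\le\kappa(A+\Delta)^2+(A'+\Delta)^2\;.$$
Factoring out $A+A'+\Delta$ gives $A'\le A+\frac{\kappa+1}{\kappa-1}\Delta$. Since $\E\|\zbm_\kappa-\xbm\|^2=n/\kappa$, the triangle inequality and~\eqref{Eq:Residual} yield
$$\big(\E\|\xbmhat-\xbm\|^2\big)^{1/2}\ge\left(\frac1{\sqrt\kappa}-\sqrt\varepsilon-\frac{2\kappa}{(\kappa-1)\sqrt P}\right)\sqrt n\;.$$
The coefficient is positive for large $P$ because $\kappa<1/\varepsilon$. As $\mmse(\kappa)=o(n)$, the ratio $\rrec(\Hbf)$ tends to infinity, uniformly over the denoisers.

\subsection{Bernoulli-Gaussian Signals}
\label{Sec:BG}

We prove Proposition~\ref{Prop:BG} using the construction~\eqref{Eq:Construction}. Given $\ybm$ and the support $S$ of $\xbm$, the nonzero entries are Gaussian with covariance at least $\nu\Ibf$, where $\nu\defn1/(L+\sigma_x^{-2})$. In particular, $\E[V]\ge\nu\alpha n$. Since $\Bbf\succeq b\Ibf$ with $b\defn1/\gamma-L>0$, a Gaussian integral gives $\E[w_\sbm(\xbm)|\ybm,S]\le(1+b\nu)^{-|S|/2}$ for all $\sbm$. Therefore
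$$\E[1/r]\le\left(1-\alpha+\frac\alpha{\sqrt{1+b\nu}}\right)^n\eqqcolon\lambda^8\;.$$
We use this exponentially small $\lambda$ as the Poisson rate.

Since $t^2e^{-t}\le1$ for $t\ge0$, we have $(r-1)e^{-\lambda r}\le1/(\lambda^2r)$. By the Cauchy-Schwarz inequality and $r\ge1$,
$$\E[V/r]\le\big(\E\|\xbm\|^4\big)^{1/2}\big(\E[1/r]\big)^{1/2}=O(n\lambda^4)\;,$$
uniformly in $\Hbf$. The identity in~\eqref{Eq:Key} now gives $\E_h[X]\le1+O(\lambda^2)$, and we still have $\E_h[\rden-1]\le\lambda$. Some realization thus satisfies
$$X+\frac{\rden-1}{\sqrt\lambda}\le1+O(\sqrt\lambda)\;.$$
For this realization, $\rden\le1+O(\sqrt\lambda)$ and $\E_\Hbf[\rrec(\Hbf)]\le2+O(\sqrt\lambda)$, as required.

\begin{thebibliography}{99}
\small

\bibitem{Venkatakrishnan2013} S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013.

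\bibitem{Kamilov2017} U.~S. Kamilov, H.~Mansour, and B.~Wohlberg, ``A plug-and-play priors approach for solving nonlinear imaging inverse problems,'' \emph{IEEE Signal Process. Lett.}, vol.~24, 2017.

\bibitem{Hurault2022} S.~Hurault, A.~Leclaire, and N.~Papadakis, ``Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization,'' in \emph{Proc. ICML}, 2022.

\bibitem{Fang2024} Z.~Fang, S.~Buchanan, and J.~Sulam, ``What's in a prior? Learned proximal networks for inverse problems,'' in \emph{Proc. ICLR}, 2024.

\bibitem{Gribonval2011} R.~Gribonval, ``Should penalized least squares regression be interpreted as maximum a posteriori estimation?'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011.

\bibitem{GribonvalNikolova2021} R.~Gribonval and M.~Nikolova, ``On Bayesian estimation and proximity operators,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~50, 2021.

\bibitem{Xu2020} X.~Xu, Y.~Sun, J.~Liu, B.~Wohlberg, and U.~S. Kamilov, ``Provable convergence of plug-and-play priors with MMSE denoisers,'' \emph{IEEE Signal Process. Lett.}, vol.~27, 2020, arXiv:2005.07685.

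\bibitem{Pritchard2025} H.~Pritchard and R.~Parhi, ``Nonasymptotic convergence rates for plug-and-play methods with MMSE denoisers,'' 2025, arXiv:2510.27211.

\bibitem{XuLiTang2026} G.~Xu, J.~Li, and J.~Tang, ``A new convergence analysis of plug-and-play proximal gradient descent under prior mismatch,'' 2026, arXiv:2601.09831.

\bibitem{Wolf2026} T.~Wolf, J.~Fadili, J.~Guo, and R.~Y. He, ``Physics matters in PnP: Recovery guarantees with the MMSE and NN denoisers,'' 2026, arXiv:2607.29525.

\bibitem{Vert2026} K.~Vert, G.~Meanti, S.~Pesme, M.~Arbel, and J.~Mairal, ``Beyond MMSE: Enhancing PnP restoration with ProxiMAP,'' 2026, arXiv:2605.16396.

\bibitem{GribonvalMachart2013} R.~Gribonval and P.~Machart, ``Reconciling `priors' \& `priors' without prejudice?'' in \emph{Proc. NIPS}, 2013.

\bibitem{Celentano2022} M.~Celentano and A.~Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' \emph{Ann. Statist.}, vol.~50, 2022.

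\bibitem{Liu2026} K.~Liu, ``Can one regularizer reproduce posterior means at two noise levels?'' 2026, arXiv:2609.13926.

\bibitem{Papandreou2011} G.~Papandreou and A.~L. Yuille, ``Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models,'' in \emph{Proc. ICCV}, 2011.

\bibitem{Maddison2014} C.~J. Maddison, D.~Tarlow, and T.~Minka, ``A* sampling,'' in \emph{Proc. NIPS}, 2014.

\bibitem{LiElGamal2018} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{Blau2018} Y.~Blau and T.~Michaeli, ``The perception-distortion tradeoff,'' in \emph{Proc. CVPR}, 2018.

\bibitem{Comaniciu2002} D.~Comaniciu and P.~Meer, ``Mean shift: A robust approach toward feature space analysis,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~24, 2002.

\bibitem{Liang2026} W.~Liang, C.~Wen, and J.~Lu, ``The prior-force family of implicit denoiser priors and its decisions in linear inverse problems,'' 2026, arXiv:2611.00183.

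\bibitem{Figueiredo2003} M.~A.~T. Figueiredo and R.~D. Nowak, ``An EM algorithm for wavelet-based image restoration,'' \emph{IEEE Trans. Image Process.}, vol.~12, 2003.

\bibitem{Evans2015} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, revised ed. CRC Press, 2015.

\bibitem{Bovier2004} A.~Bovier, M.~Eckhoff, V.~Gayrard, and M.~Klein, ``Metastability in reversible diffusion processes I: Sharp asymptotics for capacities and exit times,'' \emph{J. Eur. Math. Soc.}, vol.~6, 2004.

\bibitem{Chandra1996} A.~K. Chandra, P.~Raghavan, W.~L. Ruzzo, R.~Smolensky, and P.~Tiwari, ``The electrical resistance of a graph captures its commute and cover times,'' \emph{Comput. Complexity}, vol.~6, 1996.

\bibitem{Cover2006} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{Shamai1997} S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.

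\bibitem{Peleg2007} M.~Peleg, A.~Sanderovich, and S.~Shamai, ``On extrinsic information of good binary codes operating over Gaussian channels,'' \emph{Eur. Trans. Telecommun.}, vol.~18, 2007.

\bibitem{Guo2005} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.

\bibitem{Talagrand1996} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.

\end{thebibliography}

\end{document}
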